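\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,hmargin=3cm,vmargin=3.5cm]{geometry}
\usepackage{amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\d}{{\rm d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

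\begin{document}

\title[Coin-flip approximations in high dimension]{Sharp dimension dependence of coin-flip approximations to martingale Wasserstein risk functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much is lost when the worst case over a martingale Wasserstein ball of order $p>2$ is computed with the coin-flip perturbations of Nendel and Sgarabottolo and only a Lipschitz bound on the payoff is available. Consider an absolutely continuous reference measure on $\R^d$, $d\ge2$, a sufficiently small radius, and payoffs whose risk premium is at least a fixed small multiple of its largest possible value. In the worst case, the coin flip then recovers a fraction of exact order $(\log d/d)^{p/2}$ of the premium. We also find the exact order when the coin flip may use a larger radius. A factor of order $\sqrt d$ is necessary and sufficient for a dimension-free fraction. The payoffs that cause this loss exist for every reference measure and every radius, and they also defeat all conditionally symmetric perturbations and any fixed number of coin flips. On an infinite-dimensional separable Hilbert space, every reference measure admits a Lipschitz payoff whose premium at small radius $\delta$ is of order $\delta$, while these perturbations yield only $O(\delta^2)$.\smallskip

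\noindent\emph{Key words:} Risk measure, martingale optimal transport, parametric estimation, high dimension, semiconcave function, Gaussian smoothing\smallskip

\noindent\emph{AMS 2020 Subject Classification:} Primary 91G70; 90C31; Secondary 60G42; 41A63
\end{abstract}

\maketitle

\section{Introduction}

This article concerns the safety margin for a claim that matures shortly after the last date for which the law of the underlying is known. Let $Y$ be a risk factor with law $\mu$ on a separable Hilbert space $H$, and let $f\colon H\to\R$ be a payoff. In an arbitrage-free model, the later value of the risk factor is $Y+U$ with $\E[U\,|\,Y]=0$. If the only further information is a bound on the size of $U$, the margin, or \emph{premium}, is
\begin{equation}\label{eq.M}
\cM(\delta)f:=\sup\big\{\E[f(Y+U)-f(Y)]\;\big|\;Y\sim\mu,\ \E[U\,|\,Y]=0,\ \E\|U\|^p\le\delta^p\big\}.
\end{equation}
This is the worst case over a martingale Wasserstein ball of order $p$ and radius $\delta$.

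Nendel and Sgarabottolo \cite{NS} propose to restrict \eqref{eq.M} to increments $U=\pm\theta(Y)$, where a fair coin decides the sign. This gives
\begin{equation}\label{eq.S}
\cS(\delta)f:=\sup_{\|\theta\|_{L_p(\mu;H)}\le\delta}\int_H\bigg(\frac{f(y+\theta(y))+f(y-\theta(y))}2-f(y)\bigg)\mu(\d y),
\end{equation}
an optimization over one vector field, which can be handed to a neural network. For $p>2$ and $C^2$ payoffs with a growth condition, they prove that the two quantities differ by $o(\delta^2)$, cf.\ \cite[Theorem 2.9]{NS}. Their result holds for every $\mu$, in every dimension, and for general penalty functions. Option payoffs, including the bull spread priced in \cite[Section 4.6]{NS}, usually come with a Lipschitz bound and no bound on second derivatives. We ask what remains of the approximation in this class.

If $\mu=\delta_0$, nothing remains, since a coin flip does not see odd payoffs. One might blame the atom and expect that, for a measure with a smooth density and a small radius, the coin flip captures a universal fraction of the premium. We show that this is false and determine the correct fraction. If the coin flip is given the radius $K\delta$ with $K\ge1$, the answer on $\R^d$ is
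\begin{equation}\label{eq.Gamma}
\Gamma(d/K^2),\qquad\text{where}\quad\Gamma(D):=\bigg(\frac{\log(e+D)}{1+D}\bigg)^{p/2}.
\end{equation}

In Theorem \ref{thm.example}, we construct, for every $\mu$ and every $\delta$, a $1$-Lipschitz payoff whose premium is at least a universal multiple of $\delta$, and of which the coin flip recovers at most a fraction of order \eqref{eq.Gamma}. Gaussian increments with state-dependent covariance do no better, and neither does any fixed number of successive coin flips. In Theorem \ref{thm.guarantee}, we prove the converse inequality for atomless $\mu$, all Lipschitz payoffs, and all martingale increments bounded by $\delta$. It has an additive error that depends on the regularity of $\mu$ and is $O(\delta^2)$ for Gaussian $\mu$.

Together, the two theorems show that \eqref{eq.Gamma} is the exact worst-case order, logarithm included, when $\mu$ is absolutely continuous, $\delta$ is small, and the premium is at least a fixed small multiple of $\delta$, cf.\ Corollary \ref{cor.minimax}. Corollary \ref{cor.fixed} gives a counterpart for a fixed payoff as $\delta\downarrow0$. In infinite dimension, Theorem \ref{thm.infinite} shows that the coin flip can miss even the order of the premium in $\delta$, whatever the reference measure.

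Small-radius expansions of Wasserstein risk functionals are developed under smoothness assumptions in \cite{BDOW} and, to higher order, in \cite{Sau}. The martingale Wasserstein penalty appears in a dynamic setting in \cite{FKN}. For nonsmooth payoffs and penalties given by a transport cost, Kupper, Nendel, and Sgarabottolo \cite[Proposition 3.6]{KNS} obtain an exact representation by finitely supported kernels. Their weights are free, and the number of support points grows with the number of moment constraints, hence with $d$. That result does not say what a single vector field can achieve.

The closest comparison that we know of comes from the stability theory of the Brunn--Minkowski inequality. Van Hintum, Spink, and Tiba \cite{HST} compare the sup-convolution of a function on a convex body with its concave envelope. In the present terms, they compare fair coins and dice with all martingales when $\mu$ is uniform on the body and there is no transport budget. They show that the coin recovers a positive fraction, find the best one for $d\le3$, and give an example with fraction $(d+1)2^{-d-1}$. This example uses the corners of a simplex and jumps as long as its diameter. Our payoffs need no special feature of $\mu$ and work at arbitrarily small radius. In the setting of Corollary \ref{cor.minimax}, the loss turns out to be polynomial in $d$.

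The construction rests on a function, built from balls of radius $m$ in $\R^m$, whose slope and fluctuations are of order one although its Hessian is bounded above by $1/m$. The balls are placed at random on a torus, as in Rogers' covering argument \cite{Rog}. Excluding three-term progressions by convexity and concentration is an idea of Behrend \cite{Beh}. For the converse, we express the payoff at an arbitrary point through its values at two Gaussian points, in the spirit of self-correction \cite{BLR}. The resulting slopes are only approximately linear in the direction. We handle this with the doubling argument behind Kalton's theorem on quasi-linear functionals \cite{Kal}, see also \cite{BK}.

Section \ref{sec.main} contains the notation and the statements. In Section \ref{sec.examples}, two short examples explain the assumptions of Corollary \ref{cor.minimax}. The proofs are given in Section \ref{sec.proofs}, except for an elementary smoothing estimate, which is in Appendix \ref{app.A}.

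\section{Setup and main results}\label{sec.main}

We fix $p\in(2,\infty)$ and an integer $n\ge2$. Let $\cP_p(H)$ be the set of Borel probability measures on $H$ with finite $p$-th moment, and let $\cL$ be the set of $1$-Lipschitz functions $H\to\R$. For a \emph{reference measure} $\mu\in\cP_p(H)$, we write $\mu f:=\int f\,\d\mu$ and define $\cM$ and $\cS$ by \eqref{eq.M} and \eqref{eq.S}. In the notation of \cite{NS}, with penalty $\varphi=\infty\cdot\id_{(1,\infty)}$, $\Theta=L_p(\mu;H)$, and $h=\delta^2$,
\[
\cM(\delta)f=\cI^{\rm Mart}(h)f-\mu f\qquad\text{and}\qquad\cS(\delta)f=\cI_\Theta^{\rm Mart}(h)f-\mu f.
\]

We use two variants of these functionals. The first, $\cM_\infty(\delta)f$, is the supremum in \eqref{eq.M} restricted to $\|U\|\le\delta$ a.s. For the second, let $\cB_n$ be the set of centered, finitely supported probability measures on $H$ that give mass at least $1/n$ to each point of their support. Then $\cS_n(\delta)f$ is the supremum in \eqref{eq.M} restricted to those $U$ whose conditional law, given some $\sigma$-algebra containing $\sigma(Y)$, lies in $\cB_n$ a.s. The case $n=2$ covers every increment that is conditionally symmetric given $Y$, since multiplying it by an independent sign does not change the law of $(Y,U)$. The case $n=2^k$ covers every martingale driven by $k$ fair coins. We have
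\[
0\le\cS(\delta)f\le\cS_n(\delta)f\le\cM(\delta)f\le\delta\quad\text{and}\quad\cM_\infty(\delta)f\le\cM(\delta)f\quad\text{for all }f\in\cL.
\]
The function $\Gamma\colon[0,\infty)\to(0,1]$ is given by \eqref{eq.Gamma}.

\subsection{The finite-dimensional case}

Let $H=\R^d$. The first result limits what the parametrization can achieve.

\begin{theorem}\label{thm.example}
There are constants $\alpha_n\in(0,1/8]$ and $C=C(p,n)$ with the following property. For all $d\in\N$, $\mu\in\cP_p(\R^d)$, $K\ge1$, and $\delta>0$, there exists $f\in\cL$ with
\[
\cM_\infty(\delta)f\ge\alpha_n\delta\qquad\text{and}\qquad\cS_n(K\delta)f\le C\,\Gamma(d/K^2)\,\delta.
\]
Moreover, $f$ is smooth, $|f|\le\delta$, and $\|\nabla^2f\|\le C'/\delta$ for a constant $C'=C'(p,n,d,K)$.
\end{theorem}

To state the converse, let $\xi$ be a standard Gaussian vector in $\R^d$, and put
\[
P_bf(y):=\E f(y+b\xi)\qquad\text{and}\qquad w_\mu(r):=\sup_{0<b\le r}\,\sup_{f\in\cL}\big|\mu(P_bf-f)\big|.
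\]
By Lemma \ref{lem.w}, $w_\mu(r)=o(r)$ as $r\downarrow0$ for every absolutely continuous $\mu$, and $w_\mu(r)=O(r^2)$ if the density lies in the Sobolev space $W^{1,1}(\R^d)$.

\begin{theorem}\label{thm.guarantee}
There is a constant $C=C(p)$ such that, for all $d\in\N$, all atomless $\mu\in\cP_p(\R^d)$, all $K,\delta>0$, and all $f\in\cL$,
\[
\cM_\infty(\delta)f\le C\bigg(\frac{\cS(K\delta)f}{\Gamma(d/K^2)}+\sqrt{1+d/K^2}\;w_\mu(2\delta)\bigg).
\]
\end{theorem}

For the Wasserstein premium \eqref{eq.M}, the two theorems give the following sharp order.

\begin{corollary}\label{cor.minimax}
There are constants $c=c(p)>0$ and $C=C(p,n)$ with the following property. Let $\mu\in\cP_p(\R^d)$ be absolutely continuous and $\alpha\in(0,\alpha_n]$. Then there exists $\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$ and $K\ge1$,
\[
c\,\alpha^{\frac p{p-1}}\,\Gamma(d/K^2)\le\inf_f\frac{\cS(K\delta)f}{\cM(\delta)f}\le\inf_f\frac{\cS_n(K\delta)f}{\cM(\delta)f}\le C\,\Gamma(d/K^2),
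\]
where the infima run over all $f\in\cL$ with $\cM(\delta)f\ge\alpha\delta$. If $\mu$ is the standard Gaussian measure, one can take $\delta_0=c'/d$ with $c'=c'(p,\alpha)>0$.
\end{corollary}

For fixed $\alpha$, $K=1$, and $d\ge2$, the fraction is thus of order $(\log d/d)^{p/2}$. It stays bounded away from zero as $d\to\infty$ if and only if $K/\sqrt d$ does.

The payoff in Theorem \ref{thm.example} depends on $\delta$. The same order appears for a fixed payoff, at radii where the premium is much larger than the order $\delta^2$ of the smooth theory.

\begin{corollary}\label{cor.fixed}
There are constants $c=c(p)>0$ and $C=C(p,n)$ such that the following holds for all $\mu\in\cP_p(\R^d)$ and $K\ge1$.
\begin{enumerate}[a)]
\item There are a bounded Lipschitz function $f\in C^1(\R^d)$, whose gradient is H\"older continuous of every order less than one, and radii $\delta_j\downarrow0$ such that
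\[
\frac{\cM_\infty(\delta_j)f}{\delta_j^2}\to\infty\qquad\text{and}\qquad\limsup_{j\to\infty}\frac{\cS_n(K\delta_j)f}{\cM_\infty(\delta_j)f}\le C\,\Gamma(d/K^2).
\]
\item If $\mu$ has a density in $W^{1,1}(\R^d)$, then every Lipschitz function $f$ and all radii $\delta_j\downarrow0$ with $\cM_\infty(\delta_j)f/\delta_j^2\to\infty$ satisfy
\[
\liminf_{j\to\infty}\frac{\cS(K\delta_j)f}{\cM_\infty(\delta_j)f}\ge c\,\Gamma(d/K^2).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
Part a) remains true with $\cM$ in place of $\cM_\infty$. In high dimension, no assumption on $\mu$ therefore allows one to replace $C^2$ by $C^{1,\beta}$ with $\beta<1$ in \cite[Theorem 2.9]{NS}. We do not claim part b) for $\cM$. For unbounded increments, our guarantee is Corollary \ref{cor.minimax}, which is uniform over the class of payoffs and requires a premium of order $\delta$.
\end{remark}

\subsection{The infinite-dimensional case}

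Here, one payoff separates the functionals at all small radii.

\begin{theorem}\label{thm.infinite}
Let $\dim H=\infty$, $\mu\in\cP_p(H)$, and $\eps>0$. Then there is a bounded $f\in\cL$ with
\[
\cM_\infty(\delta)f\ge\frac{\delta}{288n^3}\quad\text{for all }\delta\in(0,1]\qquad\text{and}\qquad\cS_n(\delta)f\le\eps\delta^2\quad\text{for all }\delta>0.
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm.infinite} carries over to every penalty $\varphi$ admitted in \cite[Section 2.3]{NS} that is finite at some $a>0$. There, a perturbation of size $\delta$ is charged $h\varphi(\delta^2/h)$. Hence, for $ah\le1$,
\[
\cI^{\rm Mart}(h)f-\mu f\ge\frac{\sqrt{ah}}{288n^3}-h\varphi(a)\qquad\text{and}\qquad\cI^{\rm Mart}_\Theta(h)f-\mu f\le h\varphi^*(\eps),
\]
where $\varphi^*(\eps):=\sup_{v\ge0}(\eps v-\varphi(v))<\infty$. The parametric premium is $O(h)$, just as for a smooth payoff, while the true premium is at least of order $\sqrt h$.
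\end{remark}

\section{Examples}\label{sec.examples}

We show that neither absolute continuity nor the lower bound on the premium can simply be dropped from Corollary \ref{cor.minimax}. In both examples, $d=1$.

\subsection{A point mass}
Let $\mu$ be the Dirac measure at $0$ and $f(x):=\operatorname{sgn}(x)(|x|-\delta/2)^+$. Since $f$ is odd, $\cS(r)f=0$ for all $r>0$. The increment that equals $\delta$ with probability $1/3$ and $-\delta/2$ otherwise gives $\cM(\delta)f\ge\delta/6$.

\subsection{A payoff in the Gaussian tail}
Let $\mu$ be standard Gaussian, $R>0$, and
\[
f(x):=\min\{x-R,0\}+\min\{(x-R-3)^+,1\}.
\]
A coin flip gains nothing at $x\le R$, since $f(z)\le z-R$ for all $z$, with equality at $x$. It gains nothing at $x\in(R,R+1]$ either, because there $f(x+u)>0$ forces $f(x-u)<-1$. Thus $\cS(r)f\le\mu((R+1,\infty))$ for all $r>0$. On the other hand, split each point of $I:=[R+1/4,R+1/2]$ between $R$ and $R+4$. For fixed $\delta$ and large $R$, this is admissible in \eqref{eq.M}, so that $\cM(\delta)f\ge\mu(I)/16$. The ratio $\cS(r)f/\cM(\delta)f$ tends to zero as $R\to\infty$.

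\section{Proofs}\label{sec.proofs}

\subsection{Construction of the payoff}

We fix a smooth function $\psi\colon\R\to[-1,1/n]$ with $0\le\psi'\le1$ and
\[
\psi=-1\ \text{ on }(-\infty,-4],\qquad\psi=0\ \text{ on }[-2,6n],\qquad\psi=1/n\ \text{ on }[7n,\infty).
\]

\begin{lemma}\label{lem.psi}
Let $\kappa\in\cB_n$, and let $W$ be a real function on the support of $\kappa$ with $\int W\,\d\kappa\le2$. Then $\int\psi(W)\,\d\kappa\le0$.
\end{lemma}

\begin{proof}
This is clear if $W\le6n$ everywhere. Suppose that $W>6n$ at some point. If $W>-4$ everywhere, then $\int W\,\d\kappa>6-4$, which is excluded. So $W\le-4$ at some point, and $\int\psi(W)\,\d\kappa\le1/n-1/n=0$.
\end{proof}

\begin{lemma}\label{lem.balls}
Let $m\ge4$ be an integer and $c_0:=e^{-8}/6$. There exist $L>0$, a function $F\colon\R^m\to(-\infty,0]$, a Borel set $A\subset\R^m$, and a Borel map $v\colon\R^m\to\R^m$ with $\|v\|\le2$, all three $L\Z^m$-periodic, such that the following holds for $X$ uniform on $[0,L]^m$.
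\begin{enumerate}[a)]
\item $F$ is $1$-Lipschitz and $F-\|\cdot\|^2/(2m)$ is concave.
\item $\P(F(X)<-t)\le e^{-t}$ for all $t\ge0$.
\item $\P(X\in A)\ge c_0$, and $F(x+v(x))\ge F(x)+\frac12\id_A(x)$ for all $x\in\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $N\in\N$, let $L^m$ be $N$ times the volume of a ball of radius $m$. Take $N\ge8$ so large that $L>2(m+2)$ and $(1-e^2/N)^{N-1}\ge e^{-8}$. Given $z_1,\dots,z_N\in[0,L]^m$, put $\cZ:=\{z_1,\dots,z_N\}+L\Z^m$ and
\[
F(x):=\inf_{z\in\cZ}\min\Big\{0,\frac{\|x-z\|^2-m^2}{2m}\Big\}.
\]
Each function in the infimum has the two properties in a), and both pass to the infimum. The set $\{F<-t\}$ is a union of balls of radius $m((1-2t/m)^+)^{1/2}$ centered in $\cZ$. A union bound gives $\P(F(X)<-t)\le((1-2t/m)^+)^{m/2}\le e^{-t}$.

Let $A$ be the set of all $x$ such that exactly one point $z\in\cZ$ satisfies $\|x-z\|\le m+2$, and this point satisfies $m-2\le\|x-z\|\le m-1$. Put $v(x):=2(x-z)/\|x-z\|$ on $A$ and $v:=0$ elsewhere. For $x\in A$, the point $x+v(x)$ has distance at least $m$ from $\cZ$. Hence $F(x+v(x))=0$, while $F(x)\le-1+1/(2m)\le-1/2$.

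Finally, choose $z_1,\dots,z_N$ independently and uniformly. Since $L>2(m+2)$, a fixed $x$ belongs to $A$ with probability
\[
\Big(\big(1-\tfrac1m\big)^m-\big(1-\tfrac2m\big)^m\Big)\Big(1-\tfrac1N\big(1+\tfrac2m\big)^m\Big)^{N-1}\ge\Big(\big(\tfrac34\big)^4-e^{-2}\Big)e^{-8}\ge c_0.
\]
By Fubini's theorem, some choice of the points gives $\P(X\in A)\ge c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.example}]
Put $D:=d/K^2$, $\beta:=c_0/(32n)$, and $\varrho:=2/\beta$. In the first three steps, we assume that $D\ge D_0$, where $D_0=D_0(p,n)\ge e$ is so large that
\[
k:=\lceil3p\beta^{-2}\log D\rceil\le D/4\qquad\text{and}\qquad\eps:=2D^{-p/2}\le c_0/4\qquad\text{for all }D\ge D_0.
\]
Since $D\le d$, the integer $m:=\lfloor d/k\rfloor$ satisfies $m\ge4$ and $m\ge d/(2k)$. Let $L$, $F$, $A$, $v$, and $X$ be as in Lemma \ref{lem.balls}.

\emph{Step 1: Averaging over $k$ blocks.} Split the first $km$ coordinates of $x\in\R^d$ into blocks $x^1,\dots,x^k\in\R^m$, and write $\hat x^j:=\beta\sqrt k\,x^j$. Define
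\[
g(x):=\frac1{\beta k}\sum_{j=1}^k\big(F(\hat x^j)-\E F(X)\big),\qquad V(x):=\frac1{\beta\sqrt k}\big(v(\hat x^1),\dots,v(\hat x^k),0\big),
\]
and $a(x):=\frac1k\sum_{j}\id_A(\hat x^j)$. By Lemma \ref{lem.balls} and the Cauchy--Schwarz inequality, $g\in\cL$, the function $g-\|\cdot\|^2/m$ is concave, $\|V\|\le\varrho$, and
\begin{equation}\label{eq.ascent}
g(x+V(x))\ge g(x)+\frac{a(x)}{2\beta}.
\end{equation}
Consider the sets
\[
B:=\{|g|>1\}\qquad\text{and}\qquad G:=\{a\ge c_0/2\}\setminus B.
\]
They are periodic with period $L':=L/(\beta\sqrt k)$ in each coordinate. Let $Z$ be uniform on $[0,L']^d$. The variables $F(\hat Z^j)$ are independent copies of $F(X)$, and $\E|F(X)|^i\le i!$ for all $i\in\N$ by Lemma \ref{lem.balls} b). Under this moment condition, Bernstein's inequality \cite[Corollary 2.11]{BLM} states that the sum of $k$ such variables deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(4k+2t))$. Taking $t=\beta k$, we get
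\[
\P(Z\in B)\le2e^{-k\beta^2/6}\le\eps.
\]
Since $0\le a\le1$ and $\E a(Z)\ge c_0$, we have $\P(a(Z)\ge c_0/2)\ge c_0/2$. Hence $\P(Z\in G)\ge c_0/4$.

\emph{Step 2: Pointwise estimates.} Let $f_0:=\psi\circ g\in\cL$. We claim that
\begin{equation}\label{eq.nogain}
\int\big(f_0(x+u)-f_0(x)\big)\kappa(\d u)\le2\cdot\id_B(x)+2m^{-p/2}\int\|u\|^p\kappa(\d u)
\end{equation}
for all $x\in\R^d$ and $\kappa\in\cB_n$. The left-hand side is at most $2$. By Jensen's inequality, we may therefore assume that $x\notin B$ and $\int\|u\|^2\kappa(\d u)\le m$. Then $f_0(x)=0$, and concavity of $g-\|\cdot\|^2/m$ gives $\int g(x+u)\kappa(\d u)\le g(x)+1\le2$. Now \eqref{eq.nogain} follows from Lemma \ref{lem.psi}.

For $x\in G$, consider the centered increment that equals $V(x)$ with probability $1/(1+\varrho)$ and $-V(x)/\varrho$ otherwise. Its norm is at most $\varrho$. By \eqref{eq.ascent}, $g(x+V(x))\ge8n-1\ge7n$, and $g(x-V(x)/\varrho)\ge-2$ because $g\in\cL$. Since $f_0(x)=0$, this increment raises the expectation of $f_0$ by at least $1/(n(1+\varrho))$.

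\emph{Step 3: Scaling and translation.} Let $\mu_z$ be the image of $\mu$ under $y\mapsto\varrho y/\delta+z$. By periodicity and Fubini's theorem,
\[
\E\Big[\mu_Z(G)-\frac{c_0}{8\eps}\mu_Z(B)\Big]=\P(Z\in G)-\frac{c_0}{8\eps}\P(Z\in B)\ge\frac{c_0}8.
\]
So there is a point $z$ with $\mu_z(G)\ge c_0/8$ and $\mu_z(B)\le8\eps/c_0$. Put $f(y):=\frac\delta\varrho f_0(\varrho y/\delta+z)$. Then $f\in\cL$ and $|f|\le\delta$. Step 2 and $K^2/m\le2k/D$ yield
\[
\cM_\infty(\delta)f\ge\frac{c_0\delta}{8n\varrho(1+\varrho)},\qquad
\cS_n(K\delta)f\le\frac{2\delta}\varrho\bigg(\frac{8\eps}{c_0}+\varrho^p\Big(\frac{2k}D\Big)^{p/2}\bigg)\le C\,\Gamma(D)\,\delta.
\]

\emph{Step 4: Bounded $D$ and smoothing.} Let $D<D_0$. The functions $\operatorname{dist}(y_1,\delta\Z)$ and $\operatorname{dist}(y_1+\delta/2,\delta\Z)$ add up to $\delta/2$, so one of them, say $f$, satisfies $\mu f\le\delta/4$. Splitting $y_1$ between the two neighboring maximizers gives $\cM_\infty(\delta)f\ge\delta/4$. Moreover, $\cS_n(K\delta)f\le\delta/2\le C\,\Gamma(D)\delta$, since $\Gamma$ is bounded away from zero on $[0,D_0]$.

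In both cases, $\cM_\infty(\delta)f\ge2\alpha_n\delta$ with $\alpha_n:=c_0/(16n\varrho(1+\varrho))$. Replace $f$ by $P_{\tau\delta}f$, where $2\tau\sqrt d=\min\{\alpha_n,\Gamma(D)\}$. This changes each premium by at most $2\tau\delta\sqrt d$. The new function is smooth, lies in $\cL$, is bounded by $\delta$, and has a Hessian of operator norm at most $1/(\tau\delta)$.
\end{proof}

\subsection{The converse inequality}

We write
\[
\Delta_uf(x):=\frac{f(x+u)+f(x-u)}2-f(x).
\]
For $f\in\cL$ and $\lambda>0$, define
\begin{equation}\label{eq.s}
s(x):=\sup_{u\in\R^d}\big(\Delta_uf(x)-\lambda\|u\|^p\big).
\end{equation}
This function is nonnegative, bounded, and $2$-Lipschitz.

\begin{lemma}\label{lem.lagrange}
If $\mu$ is atomless, $r>0$, and $\lambda r^p>\cS(r)f$, then $\mu s\le\cS(r)f$.
\end{lemma}

\begin{proof}
Let $(u_i)$ be dense in $\R^d$ with $u_1=0$. Let $\theta(x)$ be the first maximizer in \eqref{eq.s} among $u_1,\dots,u_N$. Then $\Delta_{\theta(x)}f(x)\ge\lambda\|\theta(x)\|^p$. If $\|\theta\|_{L_p(\mu;\R^d)}>r$, there is a Borel set $E$ with $\|\theta\id_E\|_{L_p(\mu;\R^d)}=r$, because $\mu$ is atomless. This gives $\cS(r)f\ge\lambda r^p$, a contradiction. Hence $\theta$ is admissible for $\cS(r)$, and
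\[
\int\max_{i\le N}\big(\Delta_{u_i}f-\lambda\|u_i\|^p\big)\,\d\mu\le\cS(r)f.
\]
The claim follows by monotone convergence.
\end{proof}

In the sequel, $\zeta$ and $\zeta'$ are independent standard Gaussian variables, and $\|\cdot\|_1$ is the $L_1$-norm for the standard Gaussian measure on $\R$ or $\R^d$. Let $\chi:=\sqrt{\pi/2}\,\operatorname{sgn}$, so that $\E[\chi(\zeta)\zeta]=1$. For $g\colon\R\to\R$ with $\|g\|_1<\infty$, put
\[
\Pi g(t):=\E g(\zeta)+t\,\E[\chi(\zeta)g(\zeta)].
\]
The operator $\Pi$ fixes affine functions and satisfies $\|\Pi g\|_1\le2\|g\|_1$. We use it in place of the orthogonal projection onto affine functions, which is unbounded on $L_1$.

\begin{lemma}\label{lem.line}
Let $g\colon\R\to\R$ be Lipschitz, $\eta\in(0,1/2]$, and $a:=\sqrt{1-\eta^2}$. Then
\[
\|g-\Pi g\|_1\le27\eta^{-2}\,\E\big|\Delta_{\eta\zeta'}g(a\zeta)\big|.
\]
\end{lemma}

\begin{proof}
Put $\Phi(t):=\E|\Delta_{\eta\zeta'}g(t)|$, $\eps:=\E\Phi(a\zeta)$, and
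\[
\tilde g(t):=\int_0^1\E g(t+\eta\sqrt\tau\zeta')\,\d\tau.
\]
The density of $\eta\sqrt\tau\zeta'$ is symmetric and at most $\tau^{-1/2}$ times that of $\eta\zeta'$. Hence $|\tilde g-g|\le2\Phi$. Integrating the heat equation over $\tau$ gives $\tilde g''=2\eta^{-2}\E\Delta_{\eta\zeta'}g$ in the sense of distributions. Thus $\tilde g\in C^2$ and $|\tilde g''|\le2\eta^{-2}\Phi$.

Let $\phi_a$ be the density of $a\zeta$. Then $\E(a\zeta-|t|)^+\le\E[a\zeta\id_{\{a\zeta>|t|\}}]=a^2\phi_a(t)$. For the affine function $l(t):=\tilde g(0)+t\tilde g'(0)$, Taylor's formula gives
\[
\E|\tilde g(a\zeta)-l(a\zeta)|\le\int_\R|\tilde g''(t)|\,\E(a\zeta-|t|)^+\,\d t\le2\eta^{-2}\eps.
\]
Therefore $g_0:=g-l$ satisfies $\E|g_0(a\zeta)|\le(2+2\eta^{-2})\eps$, and
\[
\E\big|g_0(a\zeta+\eta\zeta')+g_0(a\zeta-\eta\zeta')\big|\le2\eps+2\E|g_0(a\zeta)|\le6\eta^{-2}\eps.
\]
The variables $a\zeta\pm\eta\zeta'$ are standard Gaussian with correlation $1-2\eta^2\ge0$. Choose jointly Gaussian standard variables $X_1,X_2,X_3$ with this correlation for every pair. From
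\[
2g_0(X_1)=\big(g_0(X_1)+g_0(X_2)\big)+\big(g_0(X_1)+g_0(X_3)\big)-\big(g_0(X_2)+g_0(X_3)\big),
\]
we get $\|g_0\|_1\le9\eta^{-2}\eps$. Finally, $\|g-\Pi g\|_1=\|g_0-\Pi g_0\|_1\le3\|g_0\|_1$.
\end{proof}

For a unit vector $\omega\in\R^d$ and a continuous function $F$ on $\R^d$ of polynomial growth, let $\Pi_\omega F$ be obtained by applying $\Pi$ to $t\mapsto F(t\omega+z)$ for every $z\perp\omega$. By Fubini's theorem, $\|\Pi_\omega F\|_1\le2\|F\|_1$. We also define
\[
\ell_F(v):=\|v\|\,\E\big[\chi(\langle\xi,v\rangle)F(\xi)\big]\quad\text{for }v\in\R^d.
\]
Then $\ell_F(tv)=t\ell_F(v)$ for all $t\in\R$, and $|\ell_F(v)|\le2\|F\|_1\|v\|$. In general, $\ell_F$ is not additive.

\begin{lemma}\label{lem.quasi}
Let $F\colon\R^d\to\R$ be Lipschitz with $\|F-\Pi_\omega F\|_1\le\eps$ for all unit vectors $\omega$. Then $|\E\ell_F(U)|\le28T\eps$ for every centered random vector $U$ with $\|U\|\le T$.
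\end{lemma}

\begin{proof}
If $d=1$, then $\ell_F$ is linear. Let $d\ge2$, let $\omega_1,\omega_2$ be orthonormal, and put $\tilde F:=\Pi_{\omega_1}\Pi_{\omega_2}F$. Then
\[
\|F-\tilde F\|_1\le\|F-\Pi_{\omega_1}F\|_1+\|\Pi_{\omega_1}(F-\Pi_{\omega_2}F)\|_1\le3\eps.
\]
For $z\perp\omega_1,\omega_2$, we can write
\[
\tilde F(t_1\omega_1+t_2\omega_2+z)=a_0(z)+a_1(z)t_1+a_2(z)t_2+a_3(z)t_1t_2.
\]
Let $v$ lie in the plane spanned by $\omega_1$ and $\omega_2$. The first and last terms do not contribute to $\ell_{\tilde F}(v)$, since $\chi$ is odd. As $\|v\|\,\E[\chi(\langle\xi,v\rangle)\xi]=v$, the function $\ell_{\tilde F}$ is linear on this plane. Moreover, $|\ell_F(v)-\ell_{\tilde F}(v)|\le3\sqrt{\pi/2}\,\eps\|v\|\le4\eps\|v\|$. Any two vectors lie in such a plane, so
\[
|\ell_F(v+v')-\ell_F(v)-\ell_F(v')|\le8\eps(\|v\|+\|v'\|)\quad\text{for all }v,v'\in\R^d.
\]

Let $U_j$ be the average of $2^j$ independent copies of $U$. Then $\E\|U_j\|\le2^{-j/2}T$, and $U_{j+1}$ is the average of two independent copies of $U_j$. Hence
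\[
|\E\ell_F(U_{j+1})-\E\ell_F(U_j)|\le8\eps\,2^{-j/2}T.
\]
Since $\E\ell_F(U_j)\to0$ and $8/(1-2^{-1/2})\le28$, summation over $j\ge0$ proves the claim.
\end{proof}

\begin{proposition}\label{prop.main}
There is a constant $C_1=C_1(p)\ge1$ such that, for all $\mu\in\cP_p(\R^d)$, $f\in\cL$, $\lambda,\sigma>0$, and $T\ge1$, with $s$ given by \eqref{eq.s},
\[
\cM_\infty(T\sigma)f\le e^{C_1T^2}\big(\mu s+w_\mu(2\sigma)\big)+C_1\lambda\sigma^pd^{p/2}.
\]
\end{proposition}

\begin{proof}
Replacing $f$, $\lambda$, and $\mu$ by $f(\sigma\,\cdot)/\sigma$, $\lambda\sigma^{p-1}$, and the law of $Y/\sigma$ turns $s$ into $s(\sigma\,\cdot)/\sigma$. We may thus assume that $\sigma=1$. Put
\[
\eta:=\exp\Big(-\Big(1+\frac4{p-2}\Big)T^2\Big),\qquad a:=\sqrt{1-\eta^2},\qquad\Lambda:=\lambda(2\eta)^p\,\E\|\xi\|^p.
\]
Then $\eta\le1/2$ and $\eta^{p-2}e^{4T^2}\le1$. Fix $y\in\R^d$, and let $F_b:=f(y+b\,\cdot)$ for $b\in\{1,2\}$. By \eqref{eq.s},
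\begin{equation}\label{eq.Fb}
\Delta_uF_b(x)\le s(y+bx)+\lambda2^p\|u\|^p\quad\text{for all }x,u\in\R^d.
\end{equation}
Given a unit vector $\omega$, we decompose $\xi=\zeta\omega+\xi_\perp$ with $\xi_\perp\perp\omega$. An independent copy is written as $\xi'=\zeta'\omega+\xi'_\perp$.

\emph{Step 1: The function $F_b$ is almost affine along lines.} Let $X:=a\zeta\omega+\xi_\perp$ and $Q:=\Delta_{\eta\zeta'\omega}F_b(X)$. The density of $X$ is at most twice that of $\xi$, so \eqref{eq.Fb} gives
\[
\E Q^+\le2P_bs(y)+\Lambda.
\]
The vectors $X\pm\eta\zeta'\omega$ are standard Gaussian, so $\E Q=P_bf(y)-\E F_b(X)$. Furthermore, $X$ has the same law as $a\xi\pm\eta\xi'_\perp$. Applying \eqref{eq.Fb} with $x=a\xi$ and $u=\eta\xi'_\perp$, we find that
\[
\E F_b(X)\le P_{ab}f(y)+P_{ab}s(y)+\Lambda.
\]
Since $|Q|=2Q^+-Q$, it follows that
\[
\E|Q|\le R_b(y):=P_{ab}f(y)-P_bf(y)+P_{ab}s(y)+4P_bs(y)+3\Lambda.
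\]
This bound does not depend on $\omega$. Apply Lemma \ref{lem.line} on every line parallel to $\omega$ and integrate over $\xi_\perp$ to obtain
\begin{equation}\label{eq.affine}
\|F_b-\Pi_\omega F_b\|_1\le\eps_b(y):=27\eta^{-2}R_b(y)\quad\text{for all unit vectors }\omega.
\end{equation}

\emph{Step 2: From Gaussian points to arbitrary points.} Let $v=t\omega$ with $0\le t\le T$. Let $W$ be uniform on $[-1,1]$ and independent of $\xi$, and put $u:=W\omega+\xi_\perp$. Using \eqref{eq.s} at the midpoint $y+v+u$, we get
\begin{equation}\label{eq.reflect}
f(y+v)\le2F_1(v+u)-F_2(v/2+u)+2s(y+v+u)+2\lambda\|u\|^p.
\end{equation}
For $b\in\{1,2\}$, the density of $v/b+u$ with respect to the standard Gaussian measure is at most $\frac12\sqrt{2\pi}\,e^{(T+1)^2/2}\le e^{3T^2}$. Since $\E W=0$,
\[
\E\,\Pi_\omega F_b(v/b+u)=P_bf(y)+\ell_{F_b}(v)/b.
\]
Taking expectations in \eqref{eq.reflect} and using \eqref{eq.affine}, we arrive at
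\begin{align*}
f(y+v)\le{}&2P_1f(y)-P_2f(y)+2\ell_{F_1}(v)-\tfrac12\ell_{F_2}(v)\\
&+e^{3T^2}\big(2\eps_1(y)+\eps_2(y)+2P_1s(y)\big)+2\lambda\E(1+\|\xi\|)^p.
\end{align*}
This holds for all $\|v\|\le T$. Integrate it against a centered law $\kappa$ on the ball of radius $T$. By Lemma \ref{lem.quasi} and $e^{3T^2}+28T\le e^{4T^2}$, we have $\int f(y+v)\kappa(\d v)-f(y)\le q(y)$, where
\[
q:=2P_1f-P_2f-f+e^{4T^2}\big(2\eps_1+\eps_2+2P_1s\big)+2\lambda\E(1+\|\xi\|)^p.
\]

\emph{Step 3: Integration over $y$.} The function $q$ is bounded and continuous, and Step 2 shows that $\cM_\infty(T)f\le\mu q$. Put $w:=w_\mu(2)$. For $0<b\le2$, we have $|\mu(P_bf-f)|\le w$ and, since $s$ is $2$-Lipschitz, $\mu(P_bs)\le\mu s+2w$. Thus $\mu R_b\le12(\mu s+w)+3\Lambda$, and
\[
\mu q\le3w+e^{4T^2}\big(972\eta^{-2}+4\big)(\mu s+w)+243e^{4T^2}\eta^{-2}\Lambda+2\lambda\E(1+\|\xi\|)^p.
\]
For $C_1$ large enough in terms of $p$, the first two terms add up to at most $e^{C_1T^2}(\mu s+w)$. Since $\eta^{p-2}e^{4T^2}\le1$ and $\E\|\xi\|^p\le d^{p/2}\E|\zeta|^p$, the last two add up to at most $C_1\lambda d^{p/2}$.
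\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.guarantee}]
Let $D:=d/K^2$ and $A>\cS(K\delta)f$. Choose
\[
T^2:=1+\frac{\log(e+D)}{2C_1},\qquad\sigma:=\frac\delta T,\qquad\lambda:=\frac A{(K\delta)^p}.
\]
Lemma \ref{lem.lagrange} gives $\mu s\le A$. By Proposition \ref{prop.main},
\[
\cM_\infty(\delta)f\le e^{C_1}\sqrt{e+D}\,\big(A+w_\mu(2\delta)\big)+C_1A\,(D/T^2)^{p/2}.
\]
Both $\sqrt{e+D}$ and $(D/T^2)^{p/2}$ are bounded by a constant depending on $p$ times $1/\Gamma(D)$. Letting $A\downarrow\cS(K\delta)f$ completes the proof.
\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary \ref{cor.minimax}]
The upper bound follows from Theorem \ref{thm.example}. For the lower bound, let $R:=(8/\alpha)^{1/(p-1)}$ and $D:=d/K^2\le d$. If $U$ is admissible in \eqref{eq.M}, then
\[
U':=U\id_{\{\|U\|\le R\delta\}}-\E\big[U\id_{\{\|U\|\le R\delta\}}\,\big|\,Y\big]
\]
is a martingale increment bounded by $2R\delta$, and
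\[
\E\|U-U'\|\le2\E\big[\|U\|\id_{\{\|U\|>R\delta\}}\big]\le2R^{1-p}\delta=\alpha\delta/4.
\]
So $\cM(\delta)f\le\cM_\infty(2R\delta)f+\alpha\delta/4$ for all $f\in\cL$. Apply Theorem \ref{thm.guarantee} with $2R\delta$ and $K/(2R)$ in place of $\delta$ and $K$. Since $\Gamma(4R^2D)\ge(2R)^{-p}\Gamma(D)$,
\[
\cM(\delta)f\le\frac{\alpha\delta}4+C(2R)^p\frac{\cS(K\delta)f}{\Gamma(D)}+2CR\sqrt{1+d}\;w_\mu(4R\delta).
\]
By Lemma \ref{lem.w}, the last term is at most $\alpha\delta/4$ for small $\delta$. For the standard Gaussian measure, $\delta\le c'(p,\alpha)/d$ suffices. If $\cM(\delta)f\ge\alpha\delta$, the middle term is therefore at least $\frac12\cM(\delta)f$, which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.fixed}]
Part b) follows from Theorem \ref{thm.guarantee}, applied to a positive multiple of $f$, and from $w_\mu(2\delta)=O(\delta^2)$.

For part a), let $b_j:=j!$ and $\delta_j:=e^{-b_j}$. Let $f_j$ be the payoff of Theorem \ref{thm.example} for the radius $\delta_j$, and put $f:=\sum_jb_j\delta_jf_j$. The $j$-th summand, its gradient, and its Hessian are bounded by $b_j\delta_j^2$, $b_j\delta_j$, and $C'b_j$, respectively. For $\beta\in(0,1)$, the $\beta$-H\"older seminorm of its gradient is therefore $O(b_j\delta_j^{1-\beta})$, which is summable. So $f$ has the stated regularity.

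For a martingale increment with $\E\|U\|^p\le(K\delta_j)^p$, the summands with $i\ne j$ change $\E[f(Y+U)-f(Y)]$ by at most
\[
C'K^2\delta_j^2\sum_{i<j}b_i+2\sum_{i>j}b_i\delta_i^2=o(b_j\delta_j^2).
\]
Here, we used Taylor's formula for $i<j$ and the uniform bound for $i>j$. Consequently,
\[
\cM_\infty(\delta_j)f\ge(\alpha_n-o(1))b_j\delta_j^2\quad\text{and}\quad\cS_n(K\delta_j)f\le\big(C\,\Gamma(d/K^2)+o(1)\big)b_j\delta_j^2.\qedhere
\]
\end{proof}

\subsection{The infinite-dimensional case}

We place one rescaled copy of $\psi$ at each dyadic scale, in a direction in which $\mu$ is almost degenerate. Adding the copies would destroy the Lipschitz bound, so we compose them. The recursion is a smooth version of the play operator from hysteresis theory \cite{KP}.

\begin{proof}[Proof of Theorem \ref{thm.infinite}]
Put $q:=p/(p-2)$ and $r_j:=2^{-j}$ for $j\ge1$. Choose $\eta\in(0,1/2]$ with $\eta^{1/q}\|\psi''\|_\infty\le\eps$. The coordinates of every vector in an orthonormal basis tend to zero. We can therefore select an orthonormal sequence $(e_j)$ such that, with $x_j:=\langle x,e_j\rangle$,
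\[
\mu(\{|x_j|>r_j\})\le\eta\,2^{-j-q(j+2)}\quad\text{for all }j\ge1.
\]
Let $J(x)$ be the least $J\ge1$ with $|x_j|\le r_j$ for all $j\ge J$. It is finite $\mu$-a.s.\ by the Borel--Cantelli lemma. Since $J(x)=j+1$ implies $|x_j|>r_j$,
\begin{equation}\label{eq.J}
\mu(\{J=1\})\ge\frac12\qquad\text{and}\qquad\int2^{q(J+1)}\id_{\{J>1\}}\,\d\mu\le\eta.
\end{equation}

\emph{Step 1: The payoff.} Let $\psi_j:=r_j\psi(\cdot/r_j)$ and $\Psi_j(t,z):=z+\psi_j(t-z)$. The two partial derivatives of $\Psi_j$ are nonnegative and add up to one. Thus $\Psi_j$ is nondecreasing in each variable and $1$-Lipschitz for the maximum norm. Define
\[
g_N^N:=0\qquad\text{and}\qquad g_j^N(x):=\Psi_j\big(x_j,g_{j+1}^N(x)\big)\quad\text{for }1\le j<N.
\]
Then $g_j^N\in\cL$ and $|g_j^{N+1}-g_j^N|\le r_N$. As $N\to\infty$, the functions $g_j^N$ converge uniformly to a bounded $g_j\in\cL$. It depends only on $(x_i)_{i\ge j}$ and satisfies $g_j(x)=\Psi_j(x_j,g_{j+1}(x))$. We take $f:=g_1$. Note that $g_j(x)=0$ for $j\ge J(x)$.

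\emph{Step 2: The bound for $\cS_n$.} Let $J(x)<\infty$, let $U$ have a law in $\cB_n$, and write $U_j:=\langle U,e_j\rangle$. We show by downward induction that $\E g_j^N(x+U)\le0$ for $J(x)\le j\le N$. Suppose that $Z:=g_{j+1}^N(x+U)$ has $\E Z\le0$, and put $\bar Z:=Z-\E Z\ge Z$. Then
\[
\E g_j^N(x+U)\le\E\Psi_j(x_j+U_j,\bar Z)=\E\psi_j(x_j+U_j-\bar Z)\le0.
\]
The last step uses Lemma \ref{lem.psi}, which applies because the argument of $\psi_j$ has mean $x_j\le r_j$.

In the limit, $a_j:=\E g_j(x+U)-g_j(x)$ is nonpositive for $j=J(x)$. For $j<J(x)$, the argument of $\psi_j$ in the recursion changes by at most $2\|U\|$ when $x$ is replaced by $x+U$. Taylor's formula, $\E U_j=0$, and $0\le\psi_j'\le1$ give
\[
a_j\le a_{j+1}^++2^{j+1}\|\psi''\|_\infty\E\|U\|^2.
\]
Summing over $j<J(x)$, we obtain
\[
\E f(x+U)-f(x)\le2^{J(x)+1}\id_{\{J(x)>1\}}\|\psi''\|_\infty\E\|U\|^2.
\]
Apply this conditionally in the definition of $\cS_n$. H\"older's inequality with exponents $q$ and $p/2$, together with \eqref{eq.J}, yields $\cS_n(\delta)f\le\eps\delta^2$.

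\emph{Step 3: The bound for $\cM_\infty$.} Given $\delta\in(0,1]$, choose $j$ with $\delta/2<8nr_j\le\delta$. For $x$ with $J(x)=1$, let $U$ equal $8nr_je_j$ with probability $1/(8n+1)$ and $-r_je_j$ otherwise. For all other $x$, let $U=0$. This increment is centered and bounded by $\delta$.

Let $J(x)=1$. Then $g_{j+1}(x+U)=0$, so $g_j(x+U)=\psi_j(x_j+U_j)$. This equals $r_j/n$ for the first outcome and $0$ for the second. For $i<j$ and $z\in[0,r_j/n]$, we have $x_i-z\in[-2r_i,r_i]$ and hence $\Psi_i(x_i,z)=z$. It follows that $f(x+U)=g_j(x+U)$, while $f(x)=0$. By \eqref{eq.J},
\[
\cM_\infty(\delta)f\ge\frac{r_j}{2n(8n+1)}\ge\frac{\delta}{32n^2(8n+1)}\ge\frac\delta{288n^3}.\qedhere
\]
\end{proof}

\appendix

\section{An elementary smoothing estimate}\label{app.A}

\begin{lemma}\label{lem.w}
Let $\mu\in\cP_p(\R^d)$ have a density $\rho$. Then $w_\mu(r)=o(r)$ as $r\downarrow0$. If $\rho\in W^{1,1}(\R^d)$, then $w_\mu(r)\le\frac12r^2d\,\|\nabla\rho\|_{L_1(\R^d)}$. If $\mu$ is standard Gaussian, then $w_\mu(r)\le\frac12r^2\sqrt d$.
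\end{lemma}

\begin{proof}
By uniform approximation, it suffices to consider smooth $f\in\cL$. Since $\E\xi=0$,
\[
\mu(P_bf-f)=\int_0^b\E\int_{\R^d}\langle\nabla f(y),\xi\rangle\big(\rho(y-t\xi)-\rho(y)\big)\,\d y\,\d t.
\]
Therefore
\[
w_\mu(r)\le\int_0^r\E\Big[\|\xi\|\,\big\|\rho(\cdot-t\xi)-\rho\big\|_{L_1(\R^d)}\Big]\,\d t.
\]
The integrand tends to zero as $t\downarrow0$, by continuity of translations in $L_1$ and dominated convergence. If $\rho\in W^{1,1}(\R^d)$, it is at most $td\,\|\nabla\rho\|_{L_1(\R^d)}$. In the Gaussian case, $\mu(P_bf)=\E f(\sqrt{1+b^2}\,\xi)$, which differs from $\mu f$ by at most $\frac12b^2\E\|\xi\|\le\frac12b^2\sqrt d$.
\end{proof}

\end{document}
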